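# The Price of Recursion in Bayesian Experimental Design Is the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive filter for a static parameter discards each observation after using it, so it cannot return to the data to repair its errors. We determine how these errors accumulate in sequential Bayesian experimental design. Suppose that every posterior has a $b$-bit summary with total variation error $\delta$, possibly computed from all the data. Under a condition on importance weights, which cannot be dropped, we construct a fully recursive filter with $\mathrm{poly}(b,1/\delta)$ particles and error $\mathcal O((1+\mathcal I)\delta)$, where $\mathcal I$ is the expected information gain. The bound holds for arbitrary adaptive policies and has no further dependence on the horizon or the dimension. It is sharp up to a constant, even against algorithms with exponentially more memory. For log-concave models of fixed dimension, a simple jittering kernel suffices, and the number of particles is polynomial in $\mathcal I$. This yields a one-pass design objective with provably near-optimal maximizers.

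## 1 Introduction

Sequential Bayesian experimental design (BED) seeks a policy with large expected information gain (EIG) about a static parameter (Lindley, 1956; Foster et al., 2021). Evaluating a policy requires the marginal likelihood of long simulated histories. Contrastive lower bounds approximate it with $M$ prior draws and cannot exceed $\log(M+1)$, so their cost is exponential in the EIG. Annealing (Brekelmans et al., 2022) and Inside–Out SMC² (Iqbal et al., 2024a) avoid this ceiling through Markov chain moves that revisit the whole history.

The Inside–Out Nested Particle Filter (IO–NPF; Iqbal et al., 2024b) jitters its parameter particles instead, and never revisits an observation. Its authors prove consistency at a fixed horizon, and leave non-asymptotic bounds and guarantees for the learned policy open. Behind this lies a basic question about online parameter inference (see Kantas et al., 2015): how much accuracy must be given up by never looking back?

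Existing theory does not answer it. Time-uniform bounds in total variation use a forgetting property of the hidden dynamics, which a static parameter lacks (Le Gland and Oudjane, 2004; Del Moral and Gerber, 2026). Results on jittering concern fixed test functions or consistent estimation (Crisan and Míguez, 2017, 2018; Chen et al., 2024), and do not control the shape of a contracting posterior. General stability bounds propagate the error one observation at a time (Wang and Gorodetsky, 2025). Online Bernstein–von Mises theorems apply to regular models (Lee et al., 2026), whereas a design policy need not even identify the parameter.

We show that the answer is the EIG itself. Our contributions are the following.

1. We turn any finite family of offline posterior summaries into a fully recursive filter. The error grows by a factor $\mathcal O(1+\mathcal I)$, however many experiments are run (Theorem 1).
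2. We prove that no recursive algorithm with comparable memory can improve this factor (Theorem 2).
3. For log-concave models of dimension $d$, we show that a jittered filter reaches error $\varepsilon$ with $\widetilde{\mathcal O}(((1+\mathcal I)/\varepsilon)^{d+2})$ particles (Theorem 3). Both upper bounds give a guarantee for the learned policy (Corollary 1).

Several ingredients have precedents. Boyen and Koller (1998) used the fact that conditioning does not increase error on average. Bousquet et al. (2019, 2021) introduced density estimates that are nearly as close to every candidate as the sampling distribution is. We obtain a version of this property by boosting against tests, in the manner of Trevisan et al. (2009). Scaling the jitter to the particle cloud goes back to Liu and West (2001) and Musso et al. (2001). Our lower bound embeds the index problem of communication complexity (Kremer et al., 1999).

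## 2 Problem Setup

The parameter $\theta$ lies in a standard Borel space $\Theta$ and has prior density $\mu_0$ with respect to a σ-finite measure. We identify densities with measures, and write $\|p-q\|=\int(p-q)_+$ for the total variation distance.

The initial state $z_0=x_0$ is independent of $\theta$. For $t=1,\dots,T$, a policy draws a design $\xi_{t-1}\sim\pi_\phi(\cdot\mid z_{0:t-1})$, the outcome is $x_t\sim f(\cdot\mid x_{t-1},\xi_{t-1},\theta)$, and $z_t=(x_t,\xi_{t-1})$. The marginal law of the history is $p_\phi$. Put

$$
f_t(\theta)=f(x_t\mid x_{t-1},\xi_{t-1},\theta),\qquad m_t=\int f_t\,\mu_{t-1},\qquad \mu_t=\mu_{t-1}f_t/m_t .
$$

Thus $\mu_t$ is the posterior. The EIG is $\mathcal I=\mathcal I(\phi)=\mathbb E\,\mathrm{KL}(\mu_T\,\|\,\mu_0)$, which we take to be finite. Expectations are over this model and the randomness of the algorithm. Constants $C$, $C_\gamma$ and $C_d$ depend only on their subscripts and may change from line to line.

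### 2.1 Offline Summaries and Importance Weights

Fix $\delta,\gamma\in(0,1/2]$, $K\ge1$, and a *dictionary* $\mathcal P$ of at most $2^b$ densities. Examples are Gaussians, mixtures or neural density models whose parameters occupy $b$ bits.

**Assumption 1 (Offline summary).** Some $p\in\mathcal P$ satisfies $\|\mu_t-p\|\le\delta$.

Only existence is required. The summary may depend on the entire history, and no rule for updating it is given.

Call a pair of times $s<t$ *short* if $\|\mu_u-\mu_s\|\le\gamma$ for all $s\le u<t$. A short pair can span any number of experiments.

**Assumption 2 (Importance weights).** For every short pair $(s,t)$, there is a set $B$ with

$$
\mu_t(B)\le\delta,\qquad \int_{B^c}\mu_t^2/\mu_s\le K .
$$

In words, importance sampling remains usable until the posterior has visibly moved. We say that an assumption *holds with probability $1-\alpha$* if, with at least that probability, it holds for all $1\le t\le T$ simultaneously.

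## 3 The Recursive Filter

Algorithm 1 changes the inner filter of the IO–NPF in two ways. It rejuvenates only when an independent *sentinel* cloud detects that the posterior has moved. It also draws new particles from a density produced by a *refit* map $\mathsf R$, which has no access to the data.

> **Algorithm 1. Recursive filter with a sentinel.**
>
> 1. Set $q\leftarrow\mu_0$. Draw a main cloud $\theta^{1:M}$ and a sentinel cloud $\tilde\theta^{1:M}$ i.i.d. from $q$. Set all weights $W^i,\tilde W^i$ to $1/M$.
> 2. For $t=1,\dots,T$:
>    - Receive $z_t$ and report $\hat m_t=\sum_iW^if_t(\theta^i)$.
>    - Multiply each weight by $f_t$ at its particle, and normalize within each cloud.
>    - Raise an *alarm* if $\frac12\sum_i|\tilde W^i-1/M|>\gamma/2$.
>    - On an alarm, or if $t=T$, set $q\leftarrow\mathsf R(q,\sum_iW^i\delta_{\theta^i})$. Redraw both clouds i.i.d. from $q$ and reset the weights.
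> 3. Return $\hat\mu_T=q$.
>
> If all main weights vanish, reset them to $1/M$. If all sentinel weights vanish, raise an alarm.

Each experiment costs $2M$ likelihood evaluations. We measure the error in both the posterior and the marginal likelihood:

$$
\Lambda_t=\prod_{u=1}^t\frac{\hat m_u}{m_u},\qquad \mathcal E=\mathbb E\|\hat\mu_T-\mu_T\|+\mathbb E|\Lambda_T-1| .
$$

The filter can also be run *inside–out*, by drawing $x_t$ from $\sum_iW^if(\cdot\mid x_{t-1},\xi_{t-1},\theta^i)$. Let $p_\phi^M$ be the resulting law of the history. Changing measure gives $p^M_\phi(A)\ge\mathbb E[\Lambda_T1_A]$ for every event $A$, so that $\|p^M_\phi-p_\phi\|\le\mathcal E$.

Appendix A constructs a refit from the dictionary. The following result is proved in Appendix B.

**Theorem 1 (From offline to recursive).** *Let Assumptions 1 and 2 hold jointly with probability $1-\alpha$. Run Algorithm 1 with the dictionary refit and*

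$$
M\ge CK\delta^{-4}\bigl(b+\log(1/\delta)\bigr)^2 .
$$

*Then, for any horizon and any policy,*

$$
\mathcal E\le C_\gamma\bigl\{\alpha+(1+\mathcal I)\delta\bigr\}.
$$

*Apart from the two weighted clouds, the filter stores $\mathcal O(\delta^{-2}(b+\log(1/\delta))^2)$ bits to describe $q$.*

The recursion does not use $T$ before its last step. The same bound therefore holds at each earlier time, for the density obtained by refitting a copy of the current cloud.

The proof follows the *deficit* $\int(\mu_t-\Lambda_tq)_+$, which is the posterior mass that the unnormalized filter fails to cover. Bayes updates do not increase it on average, and only $\mathcal O(1+\mathcal I)$ refits are expected while it is small. A standard robust density estimate could multiply the inherited deficit by a constant at each refit, giving an error exponential in $\mathcal I$. Our refit only adds $\mathcal O(\delta)$ to it.

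### 3.1 A Matching Lower Bound

An *$S$-bit recursive algorithm* carries a state in $\{0,1\}^S$ between experiments. It updates the state using $t$, $z_t$ and a random seed, and decodes $\hat\mu_T$ from the final state and the seed. It knows the model and has unlimited computing power. The seed is independent of the data and is not charged to memory.

**Theorem 2 (Sharpness).** *Let $k,J\ge1$ be integers and $\delta=2^{-k}$. There is a model with finite $\Theta$, binary outcomes and deterministic designs such that:*

1. *$J\log2\le\mathcal I\le5J\log2$;*
2. *Assumptions 1 and 2 hold almost surely with $b=\mathcal O(J/\delta)$, $K=2$ and $\gamma=1/4$;*
3. *every $S$-bit recursive algorithm with $S\le2^{1/\delta}/8$ satisfies*
$$
\mathbb E\|\hat\mu_T-\mu_T\|\ge\tfrac1{25}\min\{1,\mathcal I\delta\}.
$$

The proof is in Appendix C. For $J\le1/\delta$, Algorithm 1 runs on this model with $\mathrm{poly}(1/\delta)$ bits in total. The worst-case error is therefore of order exactly $\mathcal I\delta$ over a range of memory sizes from polynomial to exponential in $1/\delta$.

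Appendix C also shows that Assumption 2 cannot be dropped. Without it, every algorithm with polynomial memory may have constant error even though $(1+\mathcal I)\delta\to0$.

## 4 Application to Experimental Design

### 4.1 Jittering in Log-Concave Models

For log-concave models, no dictionary is needed.

**Assumption 3.** We have $\Theta=\mathbb R^d$, the prior is log-concave, and every $f_t$ is log-concave on the support of the prior. For some $G\ge1$, with probability at least $1-\alpha$, we have $\int(f_t/m_t)^4\mu_{t-1}\le G$ for all $t\le T$.

The last condition only limits the effect of a single experiment. Lemma 2 in Appendix D shows that Assumption 3 implies Assumption 2 with constants that do not depend on $d$.

Given $q$, choose an ellipsoid $\{a+Qv:|v|\le1\}$ with $q$-mass at least $1/2$, whose volume is at most twice the infimum over such ellipsoids. Partition $\mathbb R^d$ into the cells $hQ(j+[0,1)^d)$, $j\in\mathbb Z^d$. The *jittering refit* is

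$$
\mathsf R(q,\nu)=\sum_{\text{cells }L}\nu(L)\,\mathrm{Unif}(L).
$$

Drawing from it amounts to resampling a particle and moving it uniformly within its cell.

**Theorem 3 (Jittering).** *Under Assumption 3, run Algorithm 1 with the jittering refit, $\gamma=1/300$, $h=\delta/\sqrt G$, and*

$$
M\ge C_d\sqrt G\,\delta^{-2}\bigl(h^{-1}\log h^{-1}\bigr)^d .
$$

*Then $\mathcal E\le C_d\{\alpha+(1+\mathcal I)\delta\}$ for any horizon and any policy.*

Smoothness, identifiability and persistent excitation are not required. For example, take conditionally linear dynamics with bounded features, Laplace or logistic noise, and a compactly supported log-concave prior. The log-likelihoods are uniformly Lipschitz, so $G$ is a constant, $\alpha=0$ and $\mathcal I=\mathcal O(d\log T)$. At fixed accuracy and dimension, $\widetilde{\mathcal O}((\log T)^{d+2})$ particles suffice. For noiseless bisection at the posterior median, $G=8$ and $\mathcal I=T\log2$. Polynomially many particles then suffice, whereas a contrastive bound needs order $2^T$ samples.

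### 4.2 Guarantees for the Learned Policy

Simulate $(\theta,z_{0:T})$ from the model and run the filter alongside. Define

$$
\iota=\sum_{t=1}^T\log\frac{f_t(\theta)}{m_t},\qquad \hat\iota=\sum_{t=1}^T\log\frac{f_t(\theta)}{\hat m_t}.
$$

Then $\mathbb E\iota=\mathcal I(\phi)$, and $\hat\iota$ is computed in one pass.

**Corollary 1.** *Suppose that $\mathbb E\iota^2\le V^2$ and $\mathcal E\le\varepsilon$ for all policies in a class $\Phi$, where $0<\varepsilon\le1\le V$. Let $\hat{\mathcal I}(\phi)$ be the expectation of $\hat\iota$ clipped to $[-V/\sqrt\varepsilon,V/\sqrt\varepsilon]$. Then*

$$
\sup_{\phi\in\Phi}|\hat{\mathcal I}(\phi)-\mathcal I(\phi)|\le5V\sqrt\varepsilon .
$$

*Every maximizer of $\hat{\mathcal I}$ has EIG within $10V\sqrt\varepsilon$ of the optimum over $\Phi$.*

To lose at most $\epsilon\le1$ nats, it is enough to apply Theorem 1 or 3 with $\delta$ of order $\epsilon^2/V^3$ and $\alpha$ of order $\epsilon^2/V^2$. For fixed $d$ and $G$, the particle count in Theorem 3 is then polynomial in $V/\epsilon$, whatever the size of the policy class.

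## 5 Outlook and Future Work

The quantity that a design policy maximizes is also the worst-case factor by which recursion amplifies approximation error. Our results have three limitations. The bounds are averages under a correctly specified model. They control memory and likelihood evaluations but not the time spent inside a refit, which may be exponential in $b$ for an unstructured dictionary. Finally, they concern the marginal dynamics and the EIG, and do not cover the exponentially tilted target or the backward sampler of the IO–NPF. Efficient refits for structured dictionaries are a natural next step. We have not optimized the powers of $b$ and $1/\delta$ in $M$.

## A Details of the Dictionary Refit

Fix finite-valued versions of the dictionary densities. Let $\bar p$ be their average, and let $\mathcal L=\{\delta,2\delta,\dots\}\cap[0,1/\delta]$. The refit takes a finitely supported probability measure $\nu$ and ignores the previous density.

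> **Algorithm 2. Dictionary refit.**
>
> 1. Set $r\equiv1$. Throughout, write $q'=r\bar p$.
> 2. While there is a pair $(p,\lambda)\in\mathcal P\times\mathcal L$ for which $A=\{p>\lambda q'\}$ satisfies $\nu(A)>q'(A)+\delta$, take the first such pair and set
> $$r\leftarrow r\,e^{\delta1_A}/Z,\qquad Z=\textstyle\int e^{\delta1_A}q'.$$
> 3. Return $q'$, stored as the list of chosen pairs.

**Lemma 1.** *Algorithm 2 stops after at most $2\delta^{-2}(b+1+\log(1/\delta))$ rounds. There is a family $\mathcal A$ of sets, depending only on $\mathcal P$ and $\delta$, with $\log|\mathcal A|\le C\delta^{-2}(b+\log(1/\delta))^2$ and the following property. For every $\nu$, every $\Lambda\ge0$, and every density $\mu$ within $\delta$ of $\mathcal P$,*

$$
\int(\mu-\Lambda q')_+\le\max_{A\in\mathcal A}\bigl\{\mu(A)-\Lambda\nu(A)\bigr\}+\beta(1+\Lambda), \tag{1}
$$

*where $\beta=3\delta$.*

*Proof.* Hoeffding's lemma gives $0\le\log Z\le\delta q'(A)+\delta^2/8$. Each round therefore increases $\int\log r\,d\nu$ by at least $\delta^2/2$.

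Since $Z\ge1$, the function $r$ can increase only on $A$. On that set, $r<p/(\lambda\bar p)\le2^b/\delta$ before the update. Hence $r\le e^\delta2^b/\delta$ everywhere at all times, which bounds the number of rounds.

Let $\mathcal A$ consist of $\emptyset$, $\Theta$, and all sets $\{p>\lambda q'\}$ with $(p,\lambda)\in\mathcal P\times\mathcal L$ and $q'$ a possible output. Such a set is determined by the list of chosen pairs and one more pair. There are at most $2^b\delta^{-2}$ pairs, which gives the bound on $|\mathcal A|$.

The left side of (1) is at most $1$. Thus (1) holds with $A=\emptyset$ if $\Lambda>1/\delta$, and with $A=\Theta$ if $\Lambda<\delta$. Otherwise, choose $\lambda\in\mathcal L$ with $\lambda\le\Lambda<\lambda+\delta$, and $p\in\mathcal P$ with $\|\mu-p\|\le\delta$. For $A=\{p>\lambda q'\}$, termination gives $q'(A)\ge\nu(A)-\delta$. Therefore

$$
\int(\mu-\Lambda q')_+\le\delta+p(A)-\lambda q'(A)\le\mu(A)-\Lambda\nu(A)+3\delta+\Lambda\delta .\qquad\square
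$$

## B Proof of Theorem 1

We prove a statement that covers both refits.

**Proposition 1.** *Let $\zeta\ge1$ be a stopping time of the data with $\mathbb P(\zeta\le T)\le\alpha$, such that Assumption 2 holds at all times $t<\zeta$. Let $\beta\ge\delta$ and $H\ge1$.*

*Suppose that whenever $\|q-\mu_s\|\le1/4$, there is a family $\mathcal A$ of at most $e^H$ sets, determined by $q$ and $z_{0:s}$, with the following property. For every short pair $(s,t)$ with $t<\zeta$, inequality (1) holds with $\mu=\mu_t$ and $q'=\mathsf R(q,\nu)$, for all $\nu$ and $\Lambda$.*

*If $M\ge KH/\beta^2$, then $\mathcal E\le C_\gamma\{\alpha+(1+\mathcal I)\beta\}$.*

Theorem 1 follows from Lemma 1 by taking $\zeta$ to be the first time that either assumption fails.

*Notation and setup.* Let $\mathcal G_t$ be generated by $z_{0:t}$ and the particles used to process these data. It excludes particles freshly drawn at time $t$. For every fixed $\theta$,

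$$
\mathbb E[f_t(\theta)/m_t\mid z_{0:t-1},\xi_{t-1}]\le1, \tag{2}
$$

because this is the integral of the outcome density over the set where the predictive density is positive. In particular, $\Lambda_t$ is a nonnegative supermartingale with $\Lambda_0=1$, and $\mathcal E\le3$. Put $c=\gamma/16$. We may assume that $\beta\le c$.

An *epoch* runs from a draw of the clouds at time $s$ to the next refit, at time $\tau$. Given $\mathcal G_s$, the main cloud, the sentinel and the future data are independent. Write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on $\mathcal G_s$. If $q$ is the density from which the clouds are drawn, define for $t\ge s$

$$
w_t=\prod_{u=s+1}^t\frac{f_u}{m_u},\qquad g=\min\{\mu_s,\Lambda_sq\},\qquad D_t=\int(\mu_s-g)w_t .
$$

Then $\mu_t=\mu_sw_t$ and $D_s=\int(\mu_s-\Lambda_sq)_+$. By (2), both $D_t$ and each $w_t(\theta)$ are supermartingales. With $\Delta=D_s+(\Lambda_s-1)_+$, we have

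$$
\|\mu_s-q\|\le\Delta,\qquad (1-\Lambda_s)_+\le D_s . \tag{3}
$$

We analyze only the *live* epochs, defined inductively. The first epoch is live and has $\Delta=0$. In a live epoch, let $\sigma$ be the first $t>s$ with $\|\mu_t-\mu_s\|>\gamma$, with $\inf\emptyset=\infty$, and set

$$
\rho=\min\bigl\{\tau,\ \sigma,\ \zeta,\ \inf\{t>s:D_t>c\}\bigr\}.
$$

The pair $(s,\rho)$ is short. Classify the epoch by the first case that applies:

- **(a)** $\rho=\zeta$;
- **(b)** $D_\rho>c$;
- **(c)** $\rho=\sigma<\tau$;
- **(d)** $\rho=\tau$, in which case the epoch is *completed*.

Neither $\rho$ nor the case depends on the current main cloud. The next epoch, if there is one, is live when the current epoch is completed and the new value of $\Delta$ is at most $c$. Every live epoch thus starts with $\|q-\mu_s\|\le c$ and $\Lambda_s\le1+c$.

For a short pair $(s,t)$ with $t<\zeta$, take $B$ from Assumption 2 and define $\psi_t=(g/q)w_t1_{B^c}$, with $0/0=0$. In a live epoch, for every set $A$,

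$$
0\le\psi_t\le\Lambda_sw_t,\qquad \int_A\psi_t\,q\ge\mu_t(A)-D_t-\delta,\qquad \int\psi_t^2\,q\le2K. \tag{4}
$$

The last bound uses $g/q\le2$ and $g\le\mu_s$.

*Proof of Proposition 1.*

**Step 1: a live epoch adds at most $6\beta$ to the deficit.** In case (d), let $X=\int(\mu_\rho-\Lambda_\rho q')_+$, where $q'$ is the refitted density. In the other cases, let $X=D_\rho$.

Condition on $\mathcal G_s$, the data and the sentinel, and suppose that (d) occurs. The main particles are still i.i.d. from $q$, and their weighted empirical measure $\nu$ satisfies

$$
\Lambda_\rho\nu(A)=\frac{\Lambda_s}M\sum_i(w_\rho1_A)(\theta^i)\ge\frac1M\sum_i(\psi_\rho1_A)(\theta^i).
$$

Combining (1) and (4) gives

$$
X\le D_\rho+\delta+\beta(1+\Lambda_\rho)+\max_{A\in\mathcal A}\Bigl\{\int_A\psi_\rho\,q-\frac1M\sum_i(\psi_\rho1_A)(\theta^i)\Bigr\}.
$$

For $Y\ge0$ and $\lambda\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ yields $\mathbb Ee^{\lambda(\mathbb EY-Y)}\le e^{\lambda^2\mathbb EY^2/2}$. By (4) and the usual exponential bound for a finite maximum, the last term has conditional mean at most $2\sqrt{KH/M}\le2\beta$.

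Optional stopping gives $\mathbb E_sD_\rho\le D_s$ and $\mathbb E_s\Lambda_\rho\le2$. Hence

$$
\mathbb E_sX\le D_s+6\beta . \tag{5}
$$

**Step 2: the sentinel rarely misses a move.** Condition on $\mathcal G_s$ and on data for which $\sigma\le T$, $\sigma<\zeta$ and $D_\sigma\le c$. Let $A=\{w_\sigma>1\}$ and $a=\mu_\sigma(A)$, so that $a-\mu_s(A)>\gamma$.

Let $U_1,U_2,U_3$ be the unweighted sentinel averages of $\psi_\sigma1_A$, $\Lambda_sw_\sigma1_{A^c}$ and $1_A$. By (4), and since $0\le w_\sigma1_{A^c}\le1$, their conditional means satisfy

$$
\mathbb EU_1\ge a-2c,\qquad \mathbb EU_2\le1-a+2c,\qquad \mathbb EU_3\le\mu_s(A)+c .
$$

Their variances sum to at most $4K/M$. By Chebyshev's inequality, all three are within $c$ of their means except with probability $4K/(Mc^2)\le4\beta/c$.

On this event, if the epoch is still running at time $\sigma$, the normalized sentinel weight of $A$ is at least $U_1/(U_1+U_2)\ge a-3c$. The alarm statistic is at least this weight minus $U_3$, which exceeds $\gamma-5c>\gamma/2$. Thus $\tau\le\sigma$, and

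$$
\mathbb P_s(\text{case (c)})\le4\beta/c . \tag{6}
$$

**Step 3: the EIG bounds the number of live epochs.** Let $I_t=\mathbb E[\mathrm{KL}(\mu_t\|\mu_{t-1})\mid z_{0:t-1}]$. Since the posterior is a martingale,

$$
\mathbb E[\mathrm{KL}(\mu_t\|\mu_s)\mid z_{0:t-1}]=\mathrm{KL}(\mu_{t-1}\|\mu_s)+I_t\qquad(t>s).
$$

In particular, $\mathbb E\sum_tI_t=\mathcal I$.

In a live epoch, let $\kappa$ be the largest $t\in[s,T]$ with $\sum_{u=s+1}^tI_u\le c^2$. This is a stopping time because $I_t$ is predictable. The last display gives $\mathbb E_s\mathrm{KL}(\mu_\kappa\|\mu_s)\le c^2$, so Pinsker's inequality gives $\mathbb E_s\|\mu_\kappa-\mu_s\|\le c$.

Let $Y_t=M^{-1}\sum_i|w_t(\tilde\theta^i)-1|$. Normalizing the numbers $w_t(\tilde\theta^i)/M$ changes them by at most $Y_t$ in $\ell^1$. An alarm at time $t$ therefore implies $Y_t>\gamma/2$. This also holds if all sentinel weights vanish, since then $Y_t=1$.

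Given the sentinel positions, each $w_t(\tilde\theta^i)$ is a supermartingale started at $1$, and $(1-w_t(\tilde\theta^i))_+$ is a submartingale. Use the identity $|w-1|=2(1-w)_++(w-1)$, optional stopping, and the fact that $\kappa$ does not depend on the sentinel. This gives

$$
\mathbb E_sY_{\tau\wedge\kappa}\le2\,\mathbb E_s\!\int(1-w_\kappa)_+\,q\le2\bigl(c+\mathbb E_s\|\mu_\kappa-\mu_s\|\bigr)\le4c .
$$

By Markov's inequality, an alarm occurs by time $\kappa$ with conditional probability at most $8c/\gamma=1/2$.

An epoch without such an alarm either ends at $T$ or has $\sum_{u=s+1}^\tau I_u>c^2$. There are at most $1+c^{-2}\sum_tI_t$ such epochs. The number $N$ of live epochs therefore satisfies

$$
\mathbb EN\le2(1+\mathcal I/c^2). \tag{7}
$$

**Step 4: summation.** Let $X_j$ be the value of $X$ in the $j$th live epoch, with $X_0=0$. That epoch starts with deficit $X_{j-1}$. Summing (5) gives $\mathbb EX_N\le6\beta\,\mathbb EN$.

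Let $F$ be the event that the last live epoch is not completed. Case (b) implies $X_N>c$, so by Markov's inequality and (6),

$$
\mathbb P(F)\le\alpha+10\beta\,\mathbb EN/c .
$$

The end $\tau_*$ of the last live epoch is a stopping time, so $\mathbb E\Lambda_{\tau_*}\le1$. Off $F$, the deficit after the refit at $\tau_*$ is $X_N$. By (3),

$$
\mathbb E(\Lambda_{\tau_*}-1)_+\le\mathbb E(1-\Lambda_{\tau_*})_+\le\mathbb EX_N+\mathbb P(F).
$$

Thus $\Delta_*=X_N+(\Lambda_{\tau_*}-1)_+$ has mean at most $2\mathbb EX_N+\mathbb P(F)$.

Off $F$, either $\tau_*=T$ or $\Delta_*>c$. Using (3) in the first case, we see that $\|\hat\mu_T-\mu_T\|$ and $(1-\Lambda_T)_+$ are both at most $1_F+\Delta_*/c$. Finally, $\mathbb E|\Lambda_T-1|\le2\mathbb E(1-\Lambda_T)_+$. Hence

$$
\mathcal E\le3\,\mathbb P(F)+3\bigl(2\mathbb EX_N+\mathbb P(F)\bigr)/c,
$$

and (7) completes the proof. $\square$

## C Proof of Theorem 2

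The idea is to hide a long random string in a region of posterior mass $\delta$. An offline summary can ignore this region until only one bit of the string still matters. A recursive algorithm must decide what to keep before learning which bit that is.

**The model.** Put $\ell=1/\delta$ and $n=2^\ell$. The parameter consists of $J$ independent blocks. Each block is a uniformly distributed tuple

$$
(R,U,V,Y)\in\{0,1\}^k\times\{0,1\}^\ell\times\{0,1\}\times\{0,1\}.
$$

We also regard $U$ as an element of $\{1,\dots,n\}$. A block is *active* if $R=0$, which has probability $\delta$. The designs visit the blocks in order and run four phases on each, using fresh fair coins.

1. For $i=1,\dots,n$, output $V$ if the block is active and $U=i$. Otherwise output a coin.
2. For $i=1,\dots,\ell$, output $U_i$ if the block is active. Otherwise output a coin.
3. Output $Y$.
4. For $i=1,\dots,k$, output $\max\{R_1,\dots,R_i\}$.

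The posterior factorizes over blocks. Denote the outcomes of the first two phases by $\omega\in\{0,1\}^n$ and $u\in\{0,1\}^\ell$. The pair $(\omega,u)$ is uniform and independent of $(R,Y)$. In an active block, $U=u$ and $V=\omega_u$.

**Information.** Phases 1 and 2 together contribute $\delta(\ell+1)\log2\le2\log2$. Phase 3 contributes $\log2$. Phase 4 reveals fair bits up to the first $1$, and contributes at most $2\log2$. This proves claim 1.

**Assumption 1.** During Phases 1 and 2, the posterior density is unchanged wherever the current block is inactive. The posterior is therefore within $\delta$ of its value just before that block was first visited.

After Phase 2, the posterior of a block depends on $\omega$ only through $\omega_u$. Let $\mathcal P$ contain the prior and every posterior that can occur just after an experiment of Phase 3 or 4. Then Assumption 1 holds and

$$
|\mathcal P|\le1+J(k+1)2^{J(\ell+k+2)},
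$$

so $b=\mathcal O(J/\delta)$.

**Assumption 2.** Call an experiment *revealing* if it belongs to Phase 3, or if it belongs to Phase 4 and all earlier outcomes of that phase are zero. It determines a bit that is uniform under every earlier posterior, so it moves the posterior to distance at least $1/2$ from each of them.

If $(s,t)$ is short with $\gamma=1/4$, then only the last of the experiments $s+1,\dots,t$ can be revealing. These experiments therefore meet Phases 1 and 2 of at most one block, and Phase 4 of that block has not begun by time $t$. Let $B$ be the set where this block is active, or $B=\emptyset$ if there is no such block. Then $\mu_t(B)\le\delta$.

Off $B$, every non-revealing experiment in the interval leaves the density unchanged, and a revealing one at most doubles it. Thus $\mu_t\le2\mu_s$ on $B^c$, which gives $K=2$ and proves claim 2.

**The error.** Condition on the event $F_j$ that block $j$ is the first active block. Its pair $(\omega,u)$ remains uniform. It is independent of the variable $Z$ consisting of the seed and all other outcomes. Let $\Sigma$ be the state of the algorithm after Phase 1 of block $j$.

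Draw a guess $\hat V$ of this block's $V$ from $\hat\mu_T$, enlarging the seed if needed. The guess is a function of $(\Sigma,Z,u)$, and $u$ is independent of $(\omega,\Sigma,Z)$. Since the bits of $\omega$ are independent, their mutual informations satisfy

$$
\sum_{i=1}^nI(\omega_i;\Sigma,Z)\le I(\omega;\Sigma,Z)\le S\log2 .
$$

Pinsker's and Jensen's inequalities, with $S\le n/8$, give

$$
\mathbb P(\hat V=\omega_u\mid F_j)\le\frac12+\sqrt{\frac{S\log2}{2n}}<\frac34 .
$$

On $F_j$, the true posterior assigns probability one to $V=\omega_u$. Hence $\mathbb E[\|\hat\mu_T-\mu_T\|\mid F_j]\ge1/4$. Summing over $j$ and using claim 1,

$$
\mathbb E\|\hat\mu_T-\mu_T\|\ge\frac{1-(1-\delta)^J}4\ge\frac{\min\{1,J\delta\}}7\ge\frac{\min\{1,\mathcal I\delta\}}{25}.\qquad\square
$$

*Remark (Memory of Algorithm 1).* For $J\le1/\delta$, Theorem 1 needs $M=\mathcal O(\delta^{-8})$, and a particle occupies $\mathcal O(\delta^{-2})$ bits. Likelihoods take values in $\{0,1/2,1\}$, so an unnormalized weight is stored exactly in $\mathcal O(\log T)=\mathcal O(1/\delta)$ bits.

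*Remark (Assumption 2 cannot be dropped).* Take instead $\ell=\lceil\delta^{-1/2}\rceil$ and $J=1/\delta$. Replace Phases 3 and 4 by one experiment that reports whether the block is active. As above, Assumption 1 holds with $b=\mathcal O(\delta^{-3/2})$, while

$$
\mathcal I\le(\ell+1)\log2+\log(e/\delta).
$$

Thus $(1+\mathcal I)\delta\to0$. The error argument is unchanged, and gives error at least $1/7$ for every algorithm with at most $2^\ell/8$ bits.

## D Proofs for Section 4

Let $\zeta$ be the first time at which the fourth-moment bound in Assumption 3 fails.

**Lemma 2.** *Under Assumption 3, Assumption 2 holds at all times $t<\zeta$ with $\gamma=1/300$, $K=3\sqrt G$ and $B=\emptyset$.*

*Proof.* Let $(s,t)$ be short, and put $w=\mu_{t-1}/\mu_s$. This function is log-concave on the support of $\mu_s$. By Prékopa's theorem, marginals of log-concave functions are log-concave, so $P(y)=\mu_s(\log w\ge y)$ is log-concave in $y$.

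Since $\int(1-w)_+\mu_s=\int(w-1)_+\mu_s\le\gamma$, we have $P(-\log2)\ge1-2\gamma$ and $P(\log2)\le\gamma$. Hence $P(\log2)/P(-\log2)\le1/298<4^{-4}$. Log-concavity then gives $\mu_s(w\ge v)\le\gamma(v/2)^{-4}$ for $v\ge2$, and so

$$
\int w^3\mu_s\le8+24\gamma\le9 .
$$

By the Cauchy–Schwarz inequality,

$$
\int\frac{\mu_t^2}{\mu_s}=\int w\Bigl(\frac{f_t}{m_t}\Bigr)^2\mu_{t-1}\le\Bigl(G\int w^3\mu_s\Bigr)^{1/2}\le3\sqrt G.\qquad\square
$$

*Proof of Theorem 3.* We use two facts about a log-concave density $p$ on $\mathbb R^d$ with mean zero and identity covariance. Its one-dimensional marginals along unit vectors have densities at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). It also satisfies $p(x)\le C_de^{-|x|/C_d}$ (Kim and Samworth, 2016, Theorem 2).

Since $p$ is unimodal on each line, the second fact implies

$$
\int|p(x+v)-p(x)|\,dx\le2|v|\int_{v^\perp}\sup_{\lambda\in\mathbb R}p(y+\lambda v)\,dy\le C_d|v| . \tag{8}
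$$

We verify the hypothesis of Proposition 1. Suppose that $\|q-\mu_s\|\le1/4$, and use affine coordinates in which $\mu_s$ has mean zero and identity covariance. Let $(s,t)$ be short with $t<\zeta$. By Lemma 2 and Cauchy–Schwarz,

$$
\mu_t(A)^2\le K\mu_s(A)\quad\text{for every set }A. \tag{9}
$$

*Size of the cells.* The centered ball of radius $2\sqrt d$ has $\mu_s$-mass at least $3/4$, hence $q$-mass at least $1/2$. The chosen ellipsoid therefore has volume at most $C_d$. Its $\mu_s$-mass is at least $1/4$, so the bound on marginals forces every semi-axis to be at least $1/8$. Every semi-axis is then at most $C_d$. The cells have diameter at most $C_dh$ and volume at least $(h/8)^d$.

*The test sets.* Take a centered ball of radius $C_d\log h^{-1}$, large enough that its complement has $\mu_s$-mass at most $h^2$. By (9), the complement has $\mu_t$-mass at most $\sqrt K\,h\le2\delta$. At most $H=C_d(h^{-1}\log h^{-1})^d$ cells meet the ball. Let $\mathcal A$ consist of all unions of these cells. It depends only on $q$ and $\mu_s$, and $|\mathcal A|\le e^H$.

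*The smoothing error.* Suppose that $\mu_t$ has standard deviation $\varsigma$ in some direction. A slab of width $4\varsigma$ then has $\mu_t$-mass at least $3/4$ and $\mu_s$-mass at most $4\varsigma$. By (9), $\varsigma\ge1/(8K)$. Standardizing $\mu_t$ and applying (8) gives

$$
\int|\mu_t(x+v)-\mu_t(x)|\,dx\le C_dK|v| .
$$

Let $\bar\mu_t$ be obtained by averaging $\mu_t$ over each cell. All cells are translates of one cell $L$, and $L-L$ has $2^d$ times its volume. Therefore

$$
\int|\mu_t-\bar\mu_t|\le\frac1{\mathrm{vol}(L)}\int_{L-L}\int|\mu_t(x+v)-\mu_t(x)|\,dx\,dv\le C_dKh\le C_d\delta .
$$

For $q'=\mathsf R(q,\nu)$, it follows that

$$
\int(\mu_t-\Lambda q')_+\le C_d\delta+\sum_{\text{cells }L}\bigl(\mu_t(L)-\Lambda\nu(L)\bigr)_+\le(C_d+2)\delta+\max_{A\in\mathcal A}\{\mu_t(A)-\Lambda\nu(A)\}.
$$

This is (1) with $\beta=(C_d+2)\delta$, and Proposition 1 applies. $\square$

*Proof of Corollary 1.* Put $r=V/\sqrt\varepsilon\ge1$, and let $[\cdot]$ denote clipping to $[-r,r]$. Since $\hat\iota=\iota-\log\Lambda_T$, treating the cases $\Lambda_T\ge1/2$ and $\Lambda_T<1/2$ separately gives

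$$
\bigl|[\hat\iota]-[\iota]\bigr|\le\min\{2r,|\log\Lambda_T|\}\le4r|\Lambda_T-1| .
$$

Also $|[\iota]-\iota|=(|\iota|-r)_+\le\iota^2/(4r)$. Taking expectations,

$$
|\hat{\mathcal I}(\phi)-\mathcal I(\phi)|\le4r\varepsilon+V^2/(4r)\le5V\sqrt\varepsilon .
$$

Applying this bound to a maximizer of $\hat{\mathcal I}$ and to any competing policy proves the last claim. $\square$
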